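# When Is Greedy Search Competitive? Flow Balance in Bandit Online Optimization with Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Search (GS) minimizes an unknown main cost $f(x_t)$ plus an unknown switching cost $c(x_t,x_{t-1})$ by always making the move with the smallest lower confidence bound. Shi, Tan and Li proved a constant asymptotic competitive ratio for GS when $\lambda>\eta^2$, where $\lambda$ is a growth constant of $f$ and $\eta\ge1$ is a triangle constant of $c$. We determine how far this can be improved when $\min f>0$. On finite domains with a strictly positive definite kernel, the worst-case asymptotic ratio of GS is $1$ if $\lambda\ge\eta$ and infinite if $\lambda<\eta$. The expected counterexample, a local minimum protected by a large metric cost, does not work. In the same setting, GS has ratio $1$ for every symmetric cost with $c(x,x)=0$, without any growth or triangle condition. These results follow from a limit law: the normalized move counts converge to the unique solution of a flow balance equation. The symmetric result and the counterexample extend to Matérn kernels on $[0,1]^d$ when GS searches a horizon-dependent grid with an enlarged confidence parameter.

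## 1 INTRODUCTION

Changing a decision is expensive in data centers [Lin et al., 2012], wind energy systems [Ramesh et al., 2022] and physical experiments [Chen and Al Kontar, 2024]. Shi et al. [2023] studied a bandit model in which neither the main cost $f$ nor the switching cost $c$ is known. Their algorithm GS puts one Gaussian process on $h(x,y)=f(x)+c(x,y)$ and optimistically minimizes the cost of the next move. Their guarantee needs $\lambda>\eta^2$ and gives a ratio larger than $1$. They asked whether their algorithms are optimal.

Some such requirement looks unavoidable. A greedy player who knows $h$ never leaves a state whose exit cost exceeds the one-step gain. Chen and Al Kontar [2024] argue informally that, for this kind of reason, GS and related rules cannot optimize globally under large metric costs.

We show that GS does not behave like the informed player, even in the limit. It can reject a move only after trying it many times, and it can try a move out of a state only after returning there. This conservation constraint decides where GS settles. Our contributions, summarized in Table 1, are the following.

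- **A limit law.** On a finite candidate set with a strictly positive definite kernel, we identify the limit of every normalized move count, for every instance (Section 4).
- **Optimality for symmetric costs.** In that setting, GS has asymptotic ratio $1$ whenever $c$ is symmetric and staying at the optimum is free. A finite-time version covers Matérn kernels on the cube, using a grid and an enlarged confidence parameter (Section 5).
- **The sharp threshold.** For general costs in that setting, $\lambda\ge\eta$ gives ratio $1$. For every $\lambda<\eta$, we construct instances on which GS starts at the optimum, abandons it, and has an arbitrarily large ratio (Section 6).

| Result | Switching cost | Requirement | Domain | Worst-case asymptotic ratio |
|---|---|---|---|---|
| Shi et al. | general | $\lambda>\eta^2$ | any | $\le\max\{1+\eta^2/\lambda,\eta\}/(1-\eta^2/\lambda)$ |
| Theorem 2(a) | general | $\lambda>\eta$ | any | $1$ |
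| Theorem 2(b) | general | $\lambda\ge\eta$ | finite | $1$ |
| Theorem 5 | general | $\lambda<\eta$ | finite | $\infty$ |
| Theorem 3(a) | symmetric | $c(x^*,x^*)=0$ | finite | $1$ |
| Theorem 3(b) | symmetric | none | finite | $2$ |

Table 1: Ratios of GS when $\min f>0$. Rows marked "any" hold with probability $1-\delta$ and need $\beta_T\sqrt{T\gamma_T}=o(T)$. Rows marked "finite" are limits in probability and need a strictly positive definite kernel.

### 1.1 RELATED WORKS

#### 1.1.1 Greedy Rules with Switching Cost

For known, time-varying costs, Lin et al. [2020] bound competitive ratios under growth and approximate triangle conditions. Zhang et al. [2026] prove lower bounds for greedy rules with a fixed weight on the switching cost. Neither model involves exploration.

For fixed unknown costs, algorithms that plan or switch rarely already have vanishing average regret [Ortner, 2010, Calandriello et al., 2022, Chen and Al Kontar, 2024]. Our results concern the myopic rule, and our lower bound is specific to it. We know of no guarantee for GS beyond that of Shi et al. [2023].

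#### 1.1.2 Exploration Counts

In ordinary bandits, UCB approximately equalizes the indices of the arms, which determines their pull counts [Kalvit and Zeevi, 2021, Han et al., 2024]. We borrow this viewpoint. Here each state has its own level, and the trajectory couples the levels. Flow constraints also appear in regret lower bounds for Markov decision processes [Tranos and Proutiere, 2021, Boone and Maillard, 2025], where they restrict an optimal allocation. Our finite-time argument is patterned on the least action principle for abelian networks [Bond and Levine, 2016].

## 2 PROBLEM FORMULATION

Let $f$ and $c\ge0$ be bounded. Let $x^*$ minimize $f$ on the domain $\mathcal X$, with $f^*=f(x^*)>0$, and put $\Delta=f-f^*$. The *move* $(x,y)$ goes **from $y$ to $x$** and costs $h(x,y)=f(x)+c(x,y)$.

Starting from $x_0$, the learner makes moves $e_t=(x_t,x_{t-1})$ and observes $h(e_t)+\varepsilon_t$. Its total cost is $\mathrm{ALG}_T=\sum_{t\le T}h(e_t)$. The competitive ratio is $CR_T=\mathrm{ALG}_T/\mathrm{OPT}_T$, where $\mathrm{OPT}_T\ge Tf^*$ is the offline optimum over $\mathcal X$ from $x_0$.

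The first three assumptions are those of Shi et al. [2023]. Only Assumption 1 is in force throughout.

**Assumption 1.** The $\varepsilon_t$ are independent, centered and $R$-subGaussian, with $R>0$. The function $h$ has RKHS norm $\|h\|_k<B$ for a kernel $k$ on $\mathcal X^2$ with $k(e,e)\le1$.

**Assumption 2.** $\Delta(x)\ge\lambda c(x,x^*)$ for all $x$, where $\lambda>0$.

**Assumption 3.** $c(x,z)\le\eta\big(c(x,y)+\min\{c(y,z),c(z,y)\}\big)$ for all $x,y,z$.

Assumption 2 gives $c(x^*,x^*)=0$. If $\eta<1$, taking $y=x^*$ in Assumption 3 then forces $c\equiv0$. We therefore take $\eta\ge1$.

**Algorithm 1 (Greedy Search).** Fix a candidate set $\mathcal G\subseteq\mathcal X$ containing $x_0$, a regularizer $\omega\in[1,3]$ and $\delta\in(0,1)$. At time $t$, choose
$$x_t\in\arg\min_{x\in\mathcal G}L_t(x,x_{t-1}),\qquad L_t=\mu_{t-1}-\beta_t\sigma_{t-1},\qquad \beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}.$$

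Here $\mu_t$ and $\sigma_t^2$ are the posterior mean and variance under the prior $GP(0,k)$ with noise variance $\omega$. The number $\gamma_t$ is the maximum of $\frac12\log\det(I+\omega^{-1}[k(e_i,e_j)]_{i,j\le t})$ over sequences in $\mathcal G^2$. The original algorithm has $\mathcal G=\mathcal X$ and $\omega=1+2/T$. All our limits allow $\omega$ to depend on $T$.

**Assumption 4.** $\mathcal G$ has $K\ge2$ points, and the Gram matrix $G$ of $k$ on $\mathcal G^2$ has smallest eigenvalue $\kappa>0$.

Matérn and squared exponential kernels satisfy the eigenvalue condition on every finite set.

## 3 PRELIMINARY: HOW TO REPLACE THE POSTERIOR BY COUNTS

Assumption 4 holds in this section and the next. Define
$$N_t(e)=1+\#\{i<t:e_i=e\},\qquad \alpha_t=\sqrt\omega\,\beta_t,\qquad m(y)=\min_{x\in\mathcal G}h(x,y).$$
A move $(x,y)$ is *greedy* if $h(x,y)=m(y)$. For $p\in(0,1)$, let
$$Q=27\kappa^{-1}\Big(1+\|h\|_k+RK\sqrt{\log(4K^2/p)}\Big),\qquad \iota(N)=1+\log(1+\log_2N).$$
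Note that $0\le h\le Q$.

**Lemma 1.** *The sequence $\alpha_t$ is nondecreasing, and $\alpha_t^2\sim\omega R^2K^2\log t$ uniformly in $\omega$. With probability at least $1-p$, for all $t$ and $e$, writing $N=N_t(e)$,*
$$\frac{\alpha_t}{\sqrt{N+Q}}\le\beta_t\sigma_{t-1}(e)\le\frac{\alpha_t}{\sqrt N},\qquad |\mu_{t-1}(e)-h(e)|\le\frac{2Q}3\sqrt{\frac{\iota(N)}N}\le QN^{-1/3}.\tag{1}$$

Thus GS nearly minimizes the noiseless index $I_t(e)=h(e)-\alpha_t/\sqrt{N_t(e)}$.

**Lemma 2.** *Suppose (1) holds and $\alpha_t\ge32Q^2$. Put $\xi_t=20Q^2\alpha_t^{-2/3}$. If $I_t(e_t)\ge-Q$, then*
$$I_t(x,x_{t-1})\ge I_t(e_t)-\xi_t\quad\text{for all }x\in\mathcal G.$$
*In all cases, $I_t(e_t)<m(x_{t-1})+\xi_t$. The lemma also holds with any larger number in place of $Q$.*

Both lemmas are proved in Appendix A.

## 4 HOW TO PREDICT GREEDY SEARCH: FLOW BALANCE

We begin with the intuition. Take two states whose main costs differ by $1$, with switching cost $D>1$ in both directions. To rest at the worse state, GS must reject the move to the better one, which takes about $\alpha_t^2/(D-1)^2$ trials. But it is willing to make the opposite move only about $\alpha_t^2/(D+1)^2$ times. The two moves alternate, so GS never collects enough trials to reject the better state.

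In general, the indices of the moves out of $y$ should approach a common level $\ell(y)\le m(y)$. The normalized counts would then approach
$$z^\ell(x,y)=\big(h(x,y)-\ell(y)\big)^{-2}\in(0,\infty].$$
For $S\subseteq\mathcal G$, let $z(\mathrm{out}\,S)$ be the sum of $z$ over moves from $S$ to its complement. Define $z(\mathrm{in}\,S)$ likewise. Every trajectory satisfies
$$|N_t(\mathrm{out}\,S)-N_t(\mathrm{in}\,S)|\le1.\tag{2}$$

**Definition 1.** An *equilibrium* is a real vector $\ell\le m$, with equality in some coordinate, such that $z^\ell(\mathrm{out}\,S)=z^\ell(\mathrm{in}\,S)$ in $[0,\infty]$ for every $S$.

**Theorem 1.** *Under Assumption 4, there is exactly one equilibrium $\ell$. For every move $e$,*
$$N_T(e)/\alpha_T^2\longrightarrow z^\ell(e)\quad\text{in probability, in }[0,\infty].$$

*Proof.* See Appendix B. □

Call a move *tight* if $z^\ell(e)=\infty$. With probability tending to one, all but $O(\log T)$ of the moves made are tight. The equilibrium depends only on $h$ restricted to $\mathcal G^2$. It does not depend on the kernel, the noise or the starting state.

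The next definition lets us exclude states without solving for $\ell$. A move *touches* a set if one of its endpoints lies in it.

**Definition 2.** Let $\epsilon,\zeta\in(0,1]$. A set $\mathcal D\subsetneq\mathcal G$ is *$(\epsilon,\zeta)$-draining* if there is $\ell'\ge-Q$, equal to $m$ outside $\mathcal D$, such that $a(x,y)=h(x,y)-\ell'(y)$ is at least $\zeta$ on every move touching $\mathcal D$, and
$$\sum_x a(x,y)^{-2}\ge(1+\epsilon)\sum_x a(y,x)^{-2}\qquad\text{for all }y\in\mathcal D.\tag{3}$$

**Lemma 3.** *Let $\mathcal D$ be $(\epsilon,\zeta)$-draining.*

*(a) With probability tending to one, only $O(\log T)$ of the first $T$ moves touch $\mathcal D$.*

*(b) If $B\ge(200Q^2/(\epsilon\zeta))^{3/2}$ and (1) holds, then for every $T$ at most $2K^2\alpha_T^2/\zeta^2$ of them do.*

*Proof.* See Appendix C. □

## 5 HOW GREEDY SEARCH SUCCEEDS: GROWTH OR SYMMETRY

**Theorem 2.** *Let $\mathcal G=\mathcal X$, and let Assumptions 2 and 3 hold.*

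*(a) If $\lambda>\eta$ and $\omega=1+2/T$, then with probability at least $1-\delta$,*
$$\mathrm{ALG}_T-Tf^*\le\frac{\lambda}{\lambda-\eta}\Big(\Delta(x_0)+O\big(\beta_T\sqrt{T\gamma_T}\big)\Big).$$

*(b) If $\lambda\ge\eta$ and Assumption 4 holds, then $CR_T\to1$ in probability.*

Part (a) is an elementary contraction argument, which applies equally to the informed greedy player. The next theorem has no such counterpart. Put
$$s(x,y)=f(x)+f(y)+c(x,y),\qquad s^*=\min_{\mathcal G^2}s.$$

**Theorem 3.** *Let $\mathcal G=\mathcal X$ satisfy Assumption 4, and let $c$ be symmetric. Then the equilibrium is $\ell=s^*-f$, and the following hold in probability.*

*(a) If $c(x^*,x^*)=0$, then $CR_T\to1$. More precisely,*
$$\frac{\mathrm{ALG}_T-\mathrm{OPT}_T}{\omega R^2K^2\log T}\longrightarrow\sum_{(x,y):\,s(x,y)>s^*}\frac{\Delta(x)+c(x,y)}{\big(\Delta(x)+\Delta(y)+c(x,y)\big)^2}.$$

*(b) In general, $CR_T\le2+o(1)$. The constant $2$ cannot be lowered.*

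Neither Assumption 2 nor Assumption 3 is needed here. On the two-state example, the informed greedy player started at the worse state has ratio tending to $1+1/f^*$, while GS has ratio tending to $1$.

Since $\beta_t$ grows only like $\sqrt{\log t}$, this limit may set in very late. A larger input $B$ gives a bound at every horizon.

**Theorem 4.** *Let Assumption 4 hold, let $c$ be symmetric, and let $\theta\in(0,1]$. If $B\ge(800Q^5K^4\theta^{-4})^{3/2}$, then with probability at least $1-p$,*
$$\mathrm{ALG}_T\le T(s^*-f^*+3\theta)+12\|h\|_kK^4\beta_T^2/\theta^2.$$

**Corollary 1.** *Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu>0$. Suppose $c$ is symmetric and $c(x^*,x^*)=0$. Run GS with fixed $\delta$ and*
$$B=T^{1/4},\qquad \mathcal G=(x_0+M^{-1}\mathbb Z^d)\cap\mathcal X,\qquad M=\lceil T^{1/(80(d+\nu))}\rceil.$$
*For large $T$, with probability at least $1-1/T$, the ratio against the optimum over the whole cube is $1+O(M^{-\min\{\nu,1/2\}})$.*

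The exponents are not optimized. All results of this section are proved in Appendix D.

## 6 HOW GREEDY SEARCH FAILS: A COUNTEREXAMPLE

**Theorem 5.** *Let $\eta\ge1$, $0<\lambda<\eta$ and $\psi>1$. In each setting below, there is an instance satisfying Assumptions 2 and 3, with $x_0=x^*$, on which $\Pr(CR_T\ge\psi)\to1$.*

*(a) $\mathcal G=\mathcal X$ is a suitable finite set. One instance works for all kernels and parameters satisfying Assumptions 1 and 4. If $\eta>1$, it can have $c(x,x)=0$ for all $x$.*

*(b) $\mathcal X=[0,1]^d$, the kernel is Matérn, and GS is tuned as in Corollary 1. The functions $f$ and $c$ are $C^\infty$.*

*(c) $\mathcal G=\mathcal X=[0,1]$, with a suitable continuous kernel of finite rank.*

*Proof.* See Appendix E. □

The construction has one optimum, some traps, and a large majority of plainly bad states. Exploration of the bad states dominates the flow and carries GS from the optimum to the traps. The informed greedy player would have stayed at the optimum forever.

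For costs with zero diagonal, the threshold on finite domains is discontinuous. At $\eta=1$, Assumption 3 forces symmetry, so every $\lambda>0$ suffices. At every $\eta>1$, the full condition $\lambda\ge\eta$ is necessary, although opposite moves differ in switching cost by a factor of at most $\eta$.

## 7 CONCLUSION

On finite domains with a strictly positive definite kernel, flow balance determines the long-run move counts of GS. The guarantee of Shi et al. [2023] improves to ratio $1$ under $\lambda\ge\eta$, and no finite ratio holds below that threshold. Symmetry removes the requirement. We have not determined what happens for $\lambda\le\eta$ when a Matérn acquisition function is minimized exactly over the cube. The best finite-time rate also remains open.

---

# SUPPLEMENTARY MATERIAL

## A PROOFS OF LEMMAS 1 AND 2

**Information gain.** Sampling all moves equally often gives the lower bound, and the rank and trace give the upper bound, in
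$$K^2\log\big(1+\kappa\lfloor t/K^2\rfloor/3\big)\le2\gamma_t\le K^2\log(1+t).$$
Since $\gamma_t$ is nondecreasing, the claims about $\alpha_t$ follow.

**Variance.** Write $n=N_t-1$. The posterior covariance is $(G^{-1}+\operatorname{diag}(n)/\omega)^{-1}$. Every positive definite matrix $A$ satisfies $(A^{-1})_{ee}\ge1/A_{ee}$. Hence $\sigma_{t-1}^2(e)\ge\omega/(n(e)+\omega/\kappa)$. Discarding the observations of other moves gives $\sigma_{t-1}^2(e)\le\omega/(n(e)+\omega)$. These imply the first part of (1).

**Mean.** Let $Z(e)$ be the sum of the noises on past uses of $e$. For each real $b$, the process $\exp(bZ(e)-b^2R^2n(e)/2)$ is a supermartingale. By Ville's inequality, the probability that $|Z(e)|\ge r$ at some time with $n(e)\le2^{j+1}$ is at most $2\exp(-r^2/(2^{j+2}R^2))$.

Take $r^2=2^{j+2}R^2\log(4K^2(j+1)^2/p)$, and sum over $j\ge0$ and $e$. Put $\Lambda=\log(4K^2/p)>2$. With probability at least $1-p$, whenever $n=n(e)\ge1$,
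$$|Z(e)|/n\le2R\sqrt{\Lambda\iota(n)/n}\le3R\sqrt\Lambda.$$
Here we used $\iota(n)\le1+\log_2n\le\frac94n^{1/3}$, which also gives the last inequality in (1).

Set $\bar h=h+Z/n$, with $\bar h(e)=h(e)$ for unused moves, and let $\|v\|^2=v^\top G^{-1}v$. The posterior mean $\mu$ minimizes
$$\sum_e n(e)\big(v(e)-\bar h(e)\big)^2+\omega\|v\|^2.$$
Comparison with $v=\bar h$ gives
$$\|\mu\|\le\|\bar h\|\le W:=\|h\|_k+3RK\sqrt{\Lambda/\kappa}.$$
So $|\mu(e)-h(e)|\le2W$ for every move. The first-order condition gives
$$n(e)|\mu(e)-\bar h(e)|=\omega|(G^{-1}\mu)(e)|\le3W/\sqrt\kappa.$$
Together these yield $|\mu(e)-h(e)|\le6W\kappa^{-1/2}\sqrt{\iota(N)/N}$ for all $N\ge1$. Since $9W/\sqrt\kappa\le Q$, Lemma 1 follows. □

**Proof of Lemma 2.** Suppose $\max\{L_t(e),I_t(e)\}\ge-2Q$. By (1), $\alpha_t/\sqrt{N+Q}\le4Q$. Hence $N\ge\alpha_t^2/(32Q^2)\ge Q^2$, and
$$|L_t(e)-I_t(e)|\le QN^{-1/3}+4Q\big(\sqrt{1+Q/N}-1\big)\le3QN^{-1/3}\le\xi_t/2\le Q.$$
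If $I_t(e_t)\ge-Q$, this estimate applies to $e_t$, so
$$L_t(x,x_{t-1})\ge L_t(e_t)\ge I_t(e_t)-\xi_t/2\ge-2Q.$$
Applying it to $(x,x_{t-1})$ proves the first claim. The second claim is trivial if $I_t(e_t)<-Q$. Otherwise take $(x,x_{t-1})$ greedy and use $I_t<h$. Finally, enlarging $Q$ preserves (1). □

## B PROOF OF THEOREM 1

**Uniqueness.** Let $\ell$ be an equilibrium, and let $\ell'\le m$. Suppose $S=\{\ell>\ell'\}$ is nonempty and proper. Then $z^{\ell'}(\mathrm{out}\,S)$ is finite, and
$$z^{\ell'}(\mathrm{out}\,S)<z^\ell(\mathrm{out}\,S)=z^\ell(\mathrm{in}\,S)\le z^{\ell'}(\mathrm{in}\,S).\tag{4}$$
If $\ell'$ is also an equilibrium, then $S\ne\mathcal G$, because $\ell'=m$ somewhere. So (4) forces $S=\emptyset$. Exchanging the roles gives $\ell=\ell'$.

**Conventions.** Fix $p$. A *run* is an infinite execution of GS, with any $\omega\in[1,3]$, that satisfies (1). We prove convergence uniformly over runs. This suffices by Lemma 1, since $p$ is arbitrary.

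A *sequence of moments* is a sequence of pairs (run, time $t$) with $t\to\infty$. All asymptotic notation below is uniform over runs. Put
$$q_t=N_t/\alpha_t^2,\qquad u(e)=\limsup_{t\to\infty}\ \sup_{\text{runs}}q_t(e).$$
Given a moment, let $\tau=\tau(e)$ be the last use of $e$ before $t$. Then $N_\tau(e)=N_t(e)-1$ and $\alpha_\tau\le\alpha_t$. So if $q_t(e)\to u(e)>0$, then $\tau\to\infty$ and $q_\tau(e)\to u(e)$.

**Step 1: each state has one level.** Let $e=(x,y)$ have $u(e)>0$, and take moments with $q_t(e)\to u(e)$. Apply Lemma 2 at the times $\tau(e)$, enlarging $Q$ if needed. It gives
$$\liminf I_\tau(x',y)\ge h(e)-u(e)^{-1/2}\qquad\text{for all }x'.\tag{5}$$
The left side is at most $h(x',y)-u(x',y)^{-1/2}$. Hence $h(x,y)-u(x,y)^{-1/2}$ does not depend on $x$. Call it $\ell(y)\in[-\infty,m(y)]$.

Since $\sum_eN_t(e)\ge t$ and $\alpha_t^2=O(\log t)$, some $u(e)$ is infinite. So $\ell(y_0)=m(y_0)$ for some $y_0$, and $u(y,y_0)>0$ for every $y$. By (2), some move with origin $y$ then has $u>0$. Thus $\ell$ is finite and $u=z^\ell$.

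Say that $y$ is *full* along a sequence of moments if $q_t(x,y)\to u(x,y)$ for all $x$. From (5) and $q_t\ge q_\tau\alpha_\tau^2/\alpha_t^2$, we obtain the following.

> (F) If $q_t(e)\to u(e)$ and $\alpha_{\tau(e)}/\alpha_t\to1$, then the origin of $e$ is full.

When $u(e)<\infty$, the second hypothesis follows from the first, because $q_t(e)$ and $q_\tau(e)$ have the same positive finite limit.

**Step 2: the moves with $u=\infty$.** Non-greedy moves have $u<\infty$, so their counts are $O(\log t)$.

Let $e,e'$ be greedy moves with the same origin. By (1), estimation errors at time $\tau$ are $o(\alpha_\tau)/\sqrt N$. So when $e$ is chosen at time $\tau$, the inequality $L_\tau(e)\le L_\tau(e')$ gives
$$N_\tau(e)\le(1+o(1))\big(N_\tau(e')+Q\big).$$
Applying this at the last use of $e$ gives $N_t(e)\le(1+\epsilon)N_t(e')+O_\epsilon(1)$ for every $\epsilon>0$.

Let $P$ be the Markov chain that makes a uniformly random greedy move, and let $v_t(y)=\sum_xN_t(x,y)$. The previous paragraph and (2) show that
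$$|N_t(x,y)-v_t(y)P_{yx}|\le\epsilon\,v_t(y)P_{yx}+O_\epsilon(\log t),\qquad v_t(x)=\sum_yN_t(x,y)+O(1).$$
On the transient states of $P$, these give $v_t\le(1+\epsilon)v_tP_{\rm tr}+O(\log t)$, where $P_{\rm tr}$ is the transient block. For small $\epsilon$, the matrix $(1+\epsilon)P_{\rm tr}$ has spectral radius below $1$. So $v_t=O(\log t)$ on these states.

For a recurrent class $\mathcal C$ with stationary law $\pi$, put $V_t=\sum_{y\in\mathcal C}v_t(y)$. Call $\mathcal C$ *heavy* if $V_t/\alpha_t^2\to\infty$ along some sequence of moments. Along any such sequence, every limit point of $v_t|_{\mathcal C}/V_t$ is stationary. Hence
$$N_t(x,y)/V_t\to\pi(y)P_{yx}>0\quad\text{for every greedy move }(x,y)\text{ in }\mathcal C.\tag{6}$$
Therefore $u=\infty$ exactly on the greedy moves of heavy classes.

**Step 3: a heavy class is full at its records.** Take moments with $V_t/\alpha_t^2\to\infty$. Replace each $t$ by a time $t'\le t$ that maximizes $V_{t'}/\alpha_{t'}^2$, and call these *record moments*. Since $V_{t'}\le t'+K^2$ and $\alpha_{t'}\ge R$, we have $t'\to\infty$.

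Let $e$ be a greedy move in $\mathcal C$, last used at time $\tau<t'$. Then $V_\tau\ge N_{t'}(e)-1$, so (6) applies at both $t'$ and $\tau$. It gives $V_\tau/V_{t'}\to1$. By the record property,
$$1\ge\alpha_\tau^2/\alpha_{t'}^2\ge V_\tau/V_{t'}\to1.$$
By (F), all states of $\mathcal C$ are full along the record moments.

**Step 4: all states are full at records.** Partition $\mathcal G$ into blocks: the heavy classes, and singletons for the other states. Each block $S$ is full along some sequence of moments. For a heavy class this is Step 3, and for a singleton it follows from (F). Hence (2) gives
$$u(\mathrm{out}\,S)\le u(\mathrm{in}\,S).$$
Both sides are finite, and their sums over the blocks agree. So equality holds for every block.

Now take any record moments of a heavy class $\mathcal C$. By (2), $q_{t'}(\mathrm{in}\,\mathcal C)\to u(\mathrm{in}\,\mathcal C)$. No summand has upper limit above its value of $u$, so $q_{t'}(e)\to u(e)$ for each move entering $\mathcal C$. Every state outside $\mathcal C$ is the origin of such a move, and so is full by (F).

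Thus $q_{t'}\to u$ on all moves. Passing to the limit in (2) shows that $\ell$ is an equilibrium.

**Step 5: all times.** Take any sequence of moments. Outside the heavy classes, $v_t=O(\log t)$. So along a subsequence, one heavy class has $V_t\ge t/(2K)$. Its record times satisfy
$$t'+K^2\ge V_{t'}\ge V_t\,\alpha_{t'}^2/\alpha_t^2=\Omega(t/\log t).$$
Hence $\alpha_{t'}/\alpha_t\to1$, and $q_t\ge(1-o(1))q_{t'}\to u$. The matching upper bound is the definition of $u$. Every sequence of moments therefore has a subsequence along which $q_t\to z^\ell$. This is uniform convergence. □

## C PROOF OF LEMMA 3

**(a)** The set $S=\{\ell>\ell'\}$ is contained in $\mathcal D$. Sum (3) over $y\in S$ and cancel the moves inside $S$, whose terms are finite. This gives $z^{\ell'}(\mathrm{out}\,S)\ge z^{\ell'}(\mathrm{in}\,S)$. By (4), $S$ is empty. Hence $z^\ell\le\zeta^{-2}$ on moves touching $\mathcal D$, and Theorem 1 applies.

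**(b)** Put $\xi=\epsilon\zeta/10$. Since $\alpha_t\ge B$, Lemma 2 applies at all times, with $\xi_t\le\xi$. We claim that whenever GS chooses a move $e=(x,y)$ touching $\mathcal D$,
$$I_t(e)<\ell'(y)+2\xi,\quad\text{that is,}\quad N_t(e)<\alpha_t^2/(a(e)-2\xi)^2.\tag{7}$$
Consider the first violation. Lemma 2 gives $I_t(x',y)>\ell'(y)$ for all $x'$. If $y\notin\mathcal D$, then $\ell'(y)=m(y)$, and this is impossible for a greedy move. So $y\in\mathcal D$, and
$$N_t(x',y)>\alpha_t^2a(x',y)^{-2}\quad\text{for all }x'.$$
Every move $e'$ into $y$ satisfied (7) at its earlier uses. Since $\zeta\le a(e')\le2Q$,
$$N_t(e')\le\alpha_t^2a(e')^{-2}\big[(1-\epsilon/5)^{-2}+4Q^2/B^2\big]\le(1+\epsilon)\alpha_t^2a(e')^{-2}.$$
By (3), GS has made more moves from $y$ than to $y$. This is impossible, because it is currently at $y$.

So (7) holds. Each move touching $\mathcal D$ is therefore used at most $\alpha_T^2/(0.8\zeta)^2\le2\alpha_T^2/\zeta^2$ times. □

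## D PROOFS FOR SECTION 5

**Theorem 2.** Assumptions 2 and 3 give
$$h(x^*,y)-f^*=c(x^*,y)\le\eta\,c(y,x^*)\le(\eta/\lambda)\Delta(y).\tag{8}$$

(a) We use Theorem 2 and Lemma 4 of Chowdhury and Gopalan [2017]. With probability at least $1-\delta$, $|\mu_{t-1}-h|\le\beta_t\sigma_{t-1}$ everywhere for all $t\le T$. Also, $\sum_{t\le T}\sigma_{t-1}(e_t)=O(\sqrt{T\gamma_T})$. On this event, the choice of $e_t$ and (8) give
$$h(e_t)-f^*\le(\eta/\lambda)\Delta(x_{t-1})+2\beta_t\sigma_{t-1}(e_t).$$
Sum over $t$, use $0\le\Delta(x_t)\le h(e_t)-f^*$, and rearrange.

(b) Every tight move $(x,y)$ lies on a cycle of tight moves. Indeed, let $S$ be the set reachable from $x$ by tight moves. Then $z^\ell(\mathrm{in}\,S)=z^\ell(\mathrm{out}\,S)<\infty$, so $y\in S$.

A tight move is greedy, so (8) gives
$$f(x)\le h(x,y)=m(y)\le h(x^*,y)\le f(y).$$
Going around the cycle forces equality throughout. In particular, $f$ has equal values at the two ends of every tight move, and $(x^*,y)$ is also tight. So $f(y)=f^*$, and every tight move costs $f^*$. Theorem 1 finishes the proof. □

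**Theorem 3.** For $\ell=s^*-f$, we have $h(x,y)-\ell(y)=s(x,y)-s^*$. This is nonnegative, vanishes somewhere, and is symmetric. So $\ell$ is the equilibrium, and the tight moves are the minimizers of $s$.

(a) Here $s^*=2f^*$, every tight move costs $f^*$, and $\mathrm{OPT}_T=Tf^*+O(1)$. Multiply the limits in Theorem 1 by $h(e)-f^*$, and sum over the moves that are not tight.

(b) Since $h\le s$, we have $\mathrm{ALG}_T\le Ts^*+O(\log T)$ with probability tending to one. Every trajectory satisfies
$$Ts^*\le\sum_ts(e_t)\le2\sum_th(e_t)+f(x_0).$$
This gives the upper bound $2$.

For tightness, take two states and a small $\epsilon>0$, with
$$f(1)=1,\quad f(2)=\epsilon,\quad c(1,1)=0,\quad c(2,2)=2-3\epsilon,\quad c(1,2)=c(2,1)=2.$$
The only tight move is $(2,2)$, which costs $2-2\epsilon$, whereas $\mathrm{OPT}_T\le T+2$. □

**Theorem 4.** Let $\tilde m(y)=m(y)+f(y)=\min_xs(x,y)$ and $\zeta=\theta/K$. Split $(s^*+\theta,s^*+2\theta]$ into $K$ intervals of length $\zeta$. At most $K-1$ values of $\tilde m$ exceed $s^*$, so one interval $(r,r+\zeta]$ contains none. Set
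$$\mathcal D=\{\tilde m>r\},\qquad\ell'=\min\{r,\tilde m\}-f\ge-Q.$$
Then $\ell'=m$ outside $\mathcal D$, and $a(x,y)=s(x,y)-\min\{r,\tilde m(y)\}$. By symmetry, a move touching $\mathcal D$ has $s>r+\zeta$, and hence $a\ge\zeta$.

For $y\in\mathcal D$, we have $a(y,x)\ge a(x,y)$ for all $x$. The difference is at least $\theta$ when $\tilde m(x)=s^*$. Since $a\le2Q$,
$$\sum_xa(x,y)^{-2}-\sum_xa(y,x)^{-2}\ge\frac{\theta}{4Q^3},\qquad\sum_xa(y,x)^{-2}\le\frac{K^3}{\theta^2}.$$
Thus $\mathcal D$ is draining with $\epsilon=\theta^3/(4Q^3K^3)$. On the event (1), Lemma 3(b) bounds the number of moves touching $\mathcal D$ by $2K^4\alpha_T^2/\theta^2$.

Any other move $(x,y)$ with $s(x,y)>s^*+3\theta$ has $h(x,y)>m(y)+\theta$. By the last inequality of Lemma 2, it is used at most $\alpha_T^2/(0.9\theta)^2$ times.

So at most $4K^4\alpha_T^2/\theta^2$ of the moves made have $s>s^*+3\theta$, and each costs at most $\|h\|_k$. The others cost $h\le s-f^*\le s^*-f^*+3\theta$. Finally, $\alpha_T^2\le3\beta_T^2$. □

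**Corollary 1.** The Matérn Gram matrix of a $1/M$-separated set has smallest eigenvalue $\Omega(M^{-2\nu})$ [Wendland, 2005, Chapter 12]. Take $p=1/T$ and $\theta=1/M$. Then $K=O(M^d)$ and $Q=O(M^{d+2\nu}\sqrt{\log T})$.

The lower bound required of $B$ is $M^{3(9d+10\nu+4)/2}$ times a polylogarithmic factor, which is $o(T^{1/4})$. Also $\beta_T^2=O(\sqrt T)$, so the last term in Theorem 4 is $O(T^{0.6})$.

The bound $|h(e)-h(e')|\le\|h\|_k\sqrt{2-2k(e,e')}$ shows that $h$ is Hölder with exponent $\min\{\nu,1/2\}$. At the grid point $x$ nearest to $x^*$,
$$s^*\le s(x,x)\le2h(x,x)\le2f^*+O(M^{-\min\{\nu,1/2\}}).$$
Apply Theorem 4 and divide by $\mathrm{OPT}_T\ge Tf^*$. □

## E PROOF OF THEOREM 5

**Three types.** Use the types $\star$ (optimum), $\circ$ (trap) and $\bullet$ (bad), with the following switching costs.

| $c$ | from $\star$ | from $\circ$ | from $\bullet$ |
|---|---|---|---|
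| to $\star$ | $0$ | $\eta$ | $\eta$ |
| to $\circ$ | $1$ | $0$ | $0$ |
| to $\bullet$ | $\eta$ | $2\eta$ | $2\eta$ |

Set $f(i)=C+\lambda c(i,\star)$ with $C=\lambda/\psi$. Assumption 2 holds with equality.

For Assumption 3, compare $c(i,l)$ with $c(i,j)$. They are equal unless exactly one of $j,l$ is $\star$. In that case they differ by at most $\eta$, while $\min\{c(j,l),c(l,j)\}\ge1$. So Assumption 3 holds.

Give each point $x$ a probability vector $w(x)$ on the types, with $w_\star w_\circ\equiv0$ and with $w_\star(x)=1$ exactly at $x=x_0$. Define
$$f(x)=\sum_iw_i(x)f(i),\qquad c(x,y)=\sum_{i,j}w_i(x)w_j(y)c(i,j).$$
Both assumptions persist, by averaging over independently drawn types. Moreover, $x^*=x_0$ and $\mathrm{OPT}_T=TC$.

**A draining set.** Suppose $\mathcal G$ contains a point of pure type $\circ$, and let $\mathcal D=\{y\in\mathcal G:w_\circ(y)=0\}$. Put $\rho=\eta-\lambda>0$ and $A=(1+\lambda)\eta$. Assign the levels
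$$\ell'(\star)=C-\rho/2,\qquad\ell'(\circ)=C+\lambda,\qquad\ell'(\bullet)=C+\lambda-A.$$
They are at least $-A\ge-Q$, and they give the following values of $a$.

| $a$ | from $\star$ | from $\circ$ | from $\bullet$ |
|---|---|---|---|
| to $\star$ | $\rho/2$ | $\rho$ | $A+\rho$ |
| to $\circ$ | $\lambda+1+\rho/2$ | $0$ | $A$ |
| to $\bullet$ | $A+\rho/2$ | $A+\rho$ | $2A+\rho$ |

On $\mathcal D$, let $\ell'(y)=\sum_jw_j(y)\ell'(j)$. A point $y\notin\mathcal D$ has the same outgoing costs as type $\circ$. So we put $\ell'(y)=m(y)=C+\lambda$, and the middle column applies to it. Every move touching $\mathcal D$ has $a\ge\rho/2$.

Fix $y\in\mathcal D$ and write $w=w_\star(y)$. We bound the surplus $a(x,y)^{-2}-a(y,x)^{-2}$ for each $x$. The constants $b_1,b_2,b_3>0$ below depend only on $\eta$ and $\lambda$.

- If $x$ has pure type $\bullet$, then $a(y,x)-a(x,y)=w\rho/2$. The surplus is at least $b_1w$.
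- If $x$ has pure type $\circ$, the surplus is Lipschitz in $w$ and equals $b_2=A^{-2}-(A+\rho)^{-2}$ at $w=0$. It is at least $b_2-b_3w$.
- For any other $x$, it is at least $-4/\rho^2$.

Let $\phi_\bullet,\phi_\circ,\phi'$ be the fractions of $\mathcal G$ in these three cases. Suppose that
$$\phi_\bullet>\tfrac12,\qquad0<\phi_\circ<\frac{b_1}{2b_3},\qquad\phi'<\frac{b_2\rho^2\phi_\circ}8.\tag{9}$$
Then the average surplus is at least $b_2\phi_\circ/2$, while the average of $a(y,x)^{-2}$ is at most $4/\rho^2$. So $\mathcal D$ is draining, with $\epsilon=\min\{1,b_2\rho^2\phi_\circ/8\}$ and $\zeta=\min\{1,\rho/2\}$.

Outside $\mathcal D$, we have $f\ge C+\lambda$. So if only $o(T)$ moves touch $\mathcal D$, then $CR_T\ge(1-o(1))(1+\psi)$.

**Setting (a).** Take one point of type $\star$, sufficiently many of type $\circ$, and then sufficiently many of type $\bullet$. This achieves (9), and Lemma 3(a) applies.

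For a zero diagonal when $\eta>1$, put $H=2\eta/(\eta-1)$. Add $H$ to the four costs between $\bullet$ and the other types, set $c(\bullet,\bullet)=0$, and define $f$ by the same formula. We recheck Assumption 3 for $c(i,l)$ with intermediate type $j$.

- If exactly one of $i,l$ is $\bullet$, then $c(i,l)\le H+2\eta=\eta H$. One of the pairs $\{i,j\}$, $\{j,l\}$ costs at least $H$ in both directions.
- If both are $\bullet$, then $c(i,l)=0$.
- If neither is, the case $j=\bullet$ is immediate, and the other cases are unchanged.

Take $A=(1+\lambda)(H+\eta)$ and $\ell'(\bullet)=C+\lambda+H-A$. The table for $a$ is unchanged, except that $a(\bullet,\bullet)=2\lambda(H+\eta)+\rho$. The same argument applies.

**Setting (b).** Let $w_\circ$ be a smooth bump that equals $1$ on a small ball and vanishes outside a slightly larger one. Let $w_\star$ be a smooth bump on a much smaller disjoint ball around $x_0$. Put $w_\bullet=1-w_\star-w_\circ$.

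Choose the radii so that the volumes satisfy (9). Then all sufficiently fine grids satisfy (9), with $\epsilon$ and $\zeta$ bounded below. The function $h$ is $C^\infty$, so it lies in every Matérn RKHS on the cube. The estimates in the proof of Corollary 1 show that Lemma 3(b) applies for large $T$. With probability at least $1-1/T$, only $O(K^2\sqrt T)=o(T)$ moves touch $\mathcal D$.

**Setting (c).** Place the states of an instance from (a) at equally spaced nodes of $[0,1]$, including the endpoints. Let $\chi_i$ be the piecewise linear hat functions. Extend $f$ and $c$ by averaging with the weights $\chi_i$, which preserves Assumptions 2 and 3.

Use the kernel with feature map $\varphi(x,y)=(\chi_i(x)\chi_j(y))_{i,j}$. Its RKHS contains $h$, and its Gram matrix on pairs of nodes is the identity.

The determinant defining $\gamma_t$ is convex in each feature vector. It is therefore maximized at nodes, and $\beta_t$ is the same as on the finite domain. For a node $y$, as $x$ ranges between adjacent nodes, $\mu_{t-1}(x,y)$ is affine. Also, $\sigma_{t-1}(x,y)$ is strictly convex, being a Euclidean norm along a line that misses the origin. So $L_t(\cdot,y)$ is minimized only at nodes. GS on $[0,1]$ thus coincides with GS on the finite instance, and (a) applies. □
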